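# How Much Client Drift Can Distributed Augmentation Remove? Near-Tight Bounds for Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Distributed augmentation aims to speed up federated learning by letting clients synthesize minority-class samples while reporting only class counts. We determine how far this approach can go, over all allocations and all local generators, for $C$ Gaussian classes in $\mathbb R^d$ and losses affine in the sample. Suppose each of $K$ clients holds $m$ samples of every class but one, the class means have norm at most $G$, and the within-class spread is $\sigma\le G\sqrt m$. If the global gradient must be more accurate than under local balancing by a fixed constant factor, every scheme leaves client drift $\tilde\Omega(\min\{G,\sigma\sqrt{Cd/m}\})$. Translation-equivariant generators, such as duplication and SMOTE, leave drift $\Omega(G)$. We construct a scheme with public randomness that matches the first bound within a factor $O(\log K)$. With probability $0.98$, its global loss is exactly the class-balanced loss of the pooled real data. At accuracies between those of pooling and local balancing, these results also determine, within the same factor, the worst-case number of rounds of constant-step FedAvg with at least two local steps after the best model-independent augmentation.

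## I. Introduction

When clients hold different proportions of the classes, their gradients disagree, and federated averaging (FedAvg) must take small steps. Generating samples of the locally rare classes equalizes the proportions without moving data between clients. However, a client must generate these samples from the few real ones it has. Their sampling error then enters both the disagreement between clients and the objective being minimized. A guarantee for augmentation has to account for both effects.

### A. Motivation

Nair M, Jagadeesh and Datta [1] bound the drift of FedAvg by a label proportion imbalance $\mathcal I$ and a conditional gradient heterogeneity $\Gamma$. Their framework, DAFL, allocates augmentation so as to reduce $\mathcal I$ under a constraint on the global imbalance $J$. They leave $\Gamma$ unoptimized because it depends on the generator. Lee et al. [2] also allocate a generation budget from label counts. Neither work bounds what a better generator could achieve. Other methods exchange synthetic data [3], feature statistics [4] or control variates [5], and so reveal more than counts. The known upper and lower bounds for FedAvg [6]–[9] take the heterogeneity as given.

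This leaves two questions. (i) How much drift must remain after any local augmentation that keeps the objective accurate? (ii) Can a generator reach that limit while keeping the accuracy of the pooled data?

**Table I.** Gradient error and drift under B1–B4 below, up to constants. The accuracies $\epsilon_{\rm pool}$ and $\epsilon_{\rm LB}$ are defined in (2).

| Scheme | Error | Drift |
|---|---|---|
| None (globally balanced data) | $\epsilon_{\rm pool}$ | $\le G$ |
| Local balancing by duplication | $\epsilon_{\rm LB}$ | $\le\sigma/\sqrt{Cm}$ |
| Any equivariant generator (Theorem 1) | $\ll\epsilon_{\rm LB}$ | $\ge G$ |
| Any generator (Theorem 1) | $\ll\epsilon_{\rm LB}$ | $\ge\min\{G,\sigma\sqrt{Cd/(m\log 2K)}\}$ |
| Algorithm 1 (Theorem 2) | $\epsilon_{\rm pool}$ | $\le\min\{G,\sigma\sqrt{Cd\log(2K)/m}\}$ |

### B. Contributions

We answer both questions in a Gaussian model with affine losses, as summarized in Table I. The general lower bound also holds for softmax regression. We then convert the drift bounds into upper and lower bounds on FedAvg rounds. On globally balanced data, and in the accuracy range of Theorem 3, the best worst-case speedup is
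$$\tilde\Theta\Big(\max\Big\{1,\ \frac G\sigma\sqrt{\frac m{Cd}}\Big\}\Big),$$
where a tilde hides a factor $\sqrt{\log 2K}$. For $\sigma\asymp G$, augmentation therefore starts to help only when each client has about as many samples per minority class as the model has parameters.

The obstruction is related to replicability [10], which asks two runs on independent samples to return the same output. Replicable mean estimation costs an extra factor of the dimension in samples [11]–[13]. Those lower bounds concern one estimator run twice. Here only a sum over $K$ clients is constrained, and only approximately. Moreover, each client may know one class mean exactly. We handle this with a weighted form of the integration by parts behind the van Trees inequality [14]. Our construction combines the control variate idea [5] with the random ball partitions of [15].

## II. System Model for Distributed Augmentation

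There are $K\ge2$ clients and $C\ge2$ classes. Client $k$ has $n_{kc}$ real samples of class $c$, with mean $\bar x_{kc}$. Let $\mathbf N=[n_{kc}]$ and $n^{(c)}=\sum_kn_{kc}$. The data are *globally balanced* if all $n^{(c)}$ are equal.

After augmentation, let $p_k$ be client $k$'s share of the samples, $\pi_k$ its label distribution, and $F_k$ its average loss. Put $F=\sum_kp_kF_k$ and $\pi=\sum_kp_k\pi_k$. As in [1], $\mathcal I=\sum_kp_k\|\pi_k-\pi\|^2$ and $J=\sum_c(\pi(c)-1/C)^2$. We use the following assumptions.

- **B1 (Gaussian classes).** Samples are independent. Those of class $c$ have law $\mathcal N(\mu_c,\frac{\sigma^2}{d}I_d)$, where $\mu=(\mu_1,\dots,\mu_C)$ is unknown and $\|\mu_c\|\le G$.
- **B2 (Affine loss).** The model is $w=(w_0,w_1,\dots,w_C)\in\mathbb R\times(\mathbb R^d)^C$. A sample $x$ of class $c$ has loss $\phi(w)-\langle w_c,x\rangle$, with $\phi$ differentiable.
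- **B3 (Local generation).** The server uses $\mathbf N$ to fix how many samples each client adds to each class. Each client creates them by an arbitrary measurable function of its own data, $\mathbf N$, and public and private randomness. These rules form a *scheme*. They may depend on all numerical parameters, but not on $\mu$ or $\phi$.
- **B4 (One majority class).** Each client $k$ has a class $c(k)$ with $n_{k,c(k)}\ge m$, and $n_{kc}=m$ for $c\ne c(k)$. Also $G\ge\sigma/\sqrt m$.

Let $z_{kc}$ be the mean of client $k$'s class-$c$ samples after augmentation. Put $b_k=(\pi_k(c)z_{kc})_c$, $\bar b=\sum_kp_kb_k$, $\theta=\mu/C$ and $y=(w_1,\dots,w_C)$. Then $F_k=\phi-\langle b_k,y\rangle$, and the class-balanced population loss is $F^\circ=\phi-\langle\theta,y\rangle$. For example, with $\phi=\|w\|^2/(2C)$, minimizing $F^\circ$ gives the class prototypes $w_c=\mu_c$.

We define the *error* and the *drift* by
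$$\mathrm{err}=\|\nabla F-\nabla F^\circ\|=\|\bar b-\theta\|,\qquad H=\sum_kp_k\|\nabla F_k-\nabla F\|=\sum_kp_k\|b_k-\bar b\|.\tag{1}$$
A scheme *achieves* $(\epsilon,h)$ if $\Pr(\mathrm{err}\le\epsilon,\ H\le h)\ge0.95$ for every $\mu$ allowed by B1. The two reference accuracies are
$$\epsilon_{\rm pool}=\frac\sigma C\Big(\sum_c\frac1{n^{(c)}}\Big)^{1/2},\qquad\epsilon_{\rm LB}=\frac\sigma{\sqrt{KCm}}.\tag{2}$$

The first is the root-mean-square error of the class-balanced loss of the pooled real data. The second describes local balancing. If every client-class cell is duplicated uniformly to a common size, then $\mathbb E\,\mathrm{err}^2\le\epsilon_{\rm LB}^2$ and $\mathbb EH^2\le\sigma^2/(Cm)$. By Markov's inequality, this achieves $(7\epsilon_{\rm LB},7\sigma/\sqrt{Cm})$. If every $n^{(c)}\gg Km$, then $\epsilon_{\rm pool}\ll\epsilon_{\rm LB}$, so local balancing wastes most of the real data.

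A scheme is *equivariant* if, for each value of the randomness and all vectors $t_1,\dots,t_C$, translating a client's real samples of each class $c$ by $t_c$ translates its generated class-$c$ samples by $t_c$. Examples are duplication, SMOTE, within-class mixup, additive noise, and no augmentation.

## III. Lower Bound Analysis

Throughout, $c_0=10^{-5}$ and
$$h_-=\min\Big\{G,\ \sigma\sqrt{\frac{Cd}{m\log2K}}\Big\},\qquad h_+=\min\Big\{G,\ \sigma\sqrt{\frac{Cd\log2K}{m}}\Big\}.$$
We have not optimized constants. Note that $h_+\le h_-\log 2K$. By B4 and $\log 2K\le K$, we also have $h_-\ge\sqrt C\,\epsilon_{\rm LB}$.

**Lemma 1.** *Suppose B1 and B4 hold, and fix probability weights $p_k$. Let $b_k\in(\mathbb R^d)^C$ be any measurable function of $\mu_{c(k)}$, client $k$'s minority samples, and public and private randomness. Let $\theta$ be linear in $\mu$, with $\partial\theta_c/\partial\mu_c=\alpha I_d$ for all $c$ and some $\alpha\ge1/(2C)$. Define $\mathrm{err}$ and $H$ from $b_k$ and $\theta$ as in (1). If $(\epsilon,h)$ is achieved and $0<\epsilon\le c_0\epsilon_{\rm LB}$, then $h\ge c_0h_-$.*

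*Proof.* See Appendix A.

The minority estimates of different clients have independent noise. For their sum to be accurate, they must be nearly insensitive to resampling. Lemma 1 shows that such estimates are far from the true means, and the majority holders incur drift when they compensate.

**Theorem 1.** *Suppose B1–B4 hold and a scheme achieves $(\epsilon,h)$ with $0<\epsilon\le c_0\epsilon_{\rm LB}$.*

*(a) Then $h\ge c_0h_-$. The same holds for softmax regression with logits $\langle w_c,x\rangle$ in place of B2, with the gradients in (1) evaluated at $w=0$.*

*(b) If the scheme is equivariant, then $h\ge G/5$.*

*Proof.* See Appendix B.

**Remark 1.** Let $G_{\rm A}$ be the class-gradient bound in assumption A3 of [1]. The decomposition behind [1, Lemma 1] gives $H^2\le2(CG_{\rm A}^2\mathcal I+\Gamma)$. At the accuracy of Theorem 1, no allocation and no generator can therefore guarantee that $CG_{\rm A}^2\mathcal I+\Gamma$ stays below a level smaller than $c_0^2h_-^2/2$. If $\mathcal I$ is set to zero, $\Gamma$ must carry this amount.

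**Remark 2.** The trade-off has a jump. Suppose $h_-<G$. Reducing the error by a constant factor, from $7\epsilon_{\rm LB}$ to $c_0\epsilon_{\rm LB}$, multiplies the least achievable drift by $\Omega(C\sqrt{d/\log2K})$.

## IV. Lossless Distributed Augmentation

### A. Problem Formulation

We seek a scheme with small drift whose global loss equals the class-balanced loss of the pooled real data. Suppose all clients knew the same rough estimate $\hat\mu$ of $\mu$. They could balance their labels and move their class means to
$$z_{kc}=\hat\mu_c+\frac{Kn_{kc}}{n^{(c)}}(\bar x_{kc}-\hat\mu_c).\tag{3}$$
The estimate $\hat\mu$ cancels when (3) is averaged over $k$, so its inaccuracy affects only the drift. It remains for the clients to agree on $\hat\mu$ without communicating.

Take a public unit-rate Poisson process on $\mathbb R^D\times[0,\infty)$, and regard the last coordinate as arrival time. Let $\mathrm{Round}_R(x)\in\mathbb R^D$ be the earliest point within distance $R$ of $x$.

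**Lemma 2.** *Let $X_1,\dots,X_K\in\mathbb R^D$ be Gaussian vectors, independent of the process, with a common mean and covariances at most $\nu^2I$. Suppose $\beta=D\nu\sqrt{2\log2K}/R\le1/4$. Then all $\mathrm{Round}_R(X_k)$ coincide with probability at least $1-4\beta$.*

*Proof.* See Appendix C.

### B. Proposed Algorithm

> **Algorithm 1: Lossless augmentation at client $k$**
>
> **Input:** $\mathbf N$, the public process with $D=Cd$, radius $R=600\,C\sigma\sqrt{2d\log(2K)/m}$, and cell size $M=2\max_{j,c}n_{jc}$.
>
> **Phase 1: Agreement.** If $h_+=G$, set $\hat\mu=0$. Otherwise set $\hat\mu=\mathrm{Round}_R(\bar x_{k1},\dots,\bar x_{kC})$.
>
> **Phase 2: Generation.** For each class $c$, compute $z_{kc}$ from (3). Add $M-n_{kc}$ copies of $(Mz_{kc}-n_{kc}\bar x_{kc})/(M-n_{kc})$ with label $c$.

**Theorem 2.** *Suppose B1 and B2 hold, all $n_{kc}\ge m$, and $G\ge\sigma/\sqrt m$. Algorithm 1 satisfies B3 and gives $\mathcal I=J=0$. With probability at least $0.98$, $F$ equals the class-balanced loss of the pooled real data, and*
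$$\mathrm{err}\le15\,\epsilon_{\rm pool},\qquad H\le2000\,h_+.$$
*If all $n_{kc}\le Cn^{(c)}/K$, then on the same event one may take $\Gamma\le(1000h_+)^2$ in [1].*

*Proof.* See Appendix D.

Theorem 2 holds for every count matrix with entries at least $m$. On those satisfying B4 and $15\epsilon_{\rm pool}\le c_0\epsilon_{\rm LB}$, its drift is optimal within a factor $O(\log K)$. We do not close this factor.

**Computational Complexity:** Each augmented dataset has $CM$ samples. We make no efficiency claim for $\mathrm{Round}_R$, since a direct search takes time exponential in $D$. For a linear-time Phase 1, round to cell centers of a randomly shifted cubic grid of side $R/2$. With $\nu=\sigma/\sqrt{dm}$, each coordinate separates the clients with probability at most $4\nu\sqrt{2\log 2K}/R=1/(150D)$. The rounding distance is at most $R\sqrt D/4$, so the drift bound grows by a factor $O(\sqrt{Cd})$.

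## V. Convergence Time

Consider FedAvg as in [1], with full participation, $E\ge2$ local steps and a constant step size $\eta$. We use exact local gradients and $w^{(0)}=0$. Call $\phi$ *admissible* for $\mu$ if it is $L$-smooth and $F^\circ(0)-\inf F^\circ\le\Delta$. Let $T^*$ be the least $T$ for which some scheme and some $\eta>0$ guarantee
$$\Pr\Big(\min_{t\le T}\|\nabla F^\circ(w^{(t)})\|\le\epsilon\Big)\ge0.98$$
for every $\mu$ allowed by B1 and every admissible $\phi$.

**Theorem 3.** *Suppose B1–B4 hold, $\Delta\ge9\epsilon^2/L$, and $60\,\epsilon_{\rm pool}\le\epsilon\le c_0\epsilon_{\rm LB}/600$. Then, with universal constants,*
$$\Omega\Big(\frac{L\Delta h_-}{\epsilon^3}\Big)\le T^*\le O\Big(\frac{L\Delta h_+}{\epsilon^3}\Big).$$
*Every equivariant scheme needs $\Omega(L\Delta G/\epsilon^3)$ rounds. If the data are globally balanced, $O(L\Delta G/\epsilon^3)$ rounds suffice without augmentation.*

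*Proof.* See Appendix E.

**Remark 3.** The accuracy range is nonempty once every $n^{(c)}$ exceeds a large constant times $Km$. In this range, on globally balanced data, an equivariant generator saves at most a constant factor in worst-case rounds, whatever the allocation. The same holds for every generator when $m\le Cd\sigma^2/(G^2\log2K)$. In the cost model of [1], adding samples never shortens a round, so these limits also apply to training time. They do not apply to FedAvg with a separate server step size or with drift correction.

## Appendix

### A. Proof of Lemma 1

**Setup.** Let $\mathcal K_c=\{k:c(k)\ne c\}$ and $q_c=\sum_{k\in\mathcal K_c}p_k$, so that $\sum_c(1-q_c)=1$. Writing $b_{kc}$ for block $c$ of $b_k$, define
$$v_c=q_c\theta_c-\sum_{k\in\mathcal K_c}p_kb_{kc}=q_c(\theta_c-\bar b_c)+\sum_{k\notin\mathcal K_c}p_k(b_{kc}-\bar b_c).$$
Call a run *successful* if $\mathrm{err}\le\epsilon$ and $H\le h$. Each client lies outside exactly one $\mathcal K_c$, so a successful run satisfies
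$$\sum_c\|v_c\|\le h+\sqrt C\epsilon.\tag{4}$$

Draw the coordinates of $\mu$ independently with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a=G/\sqrt d$. This density has Fisher information $\pi^2/a^2$. Hence the density $\lambda$ of $\mu_c$ satisfies $\mathbb E\|\nabla\log\lambda(\mu_c)\|\le\pi d/G$.

Run every client twice, with the same $\mu$ and public randomness but independent samples and private randomness. Primes denote the second run. Put $\nu=\sigma/\sqrt{dm}$. For $k\in\mathcal K_c$, the vector $Z_{kc}=(\bar x_{kc}-\mu_c)/\nu$ is standard Gaussian. Define
$$\delta_k=p_k(b_k-b_k'),\qquad s_k=\frac{\|\delta_k\|^2}{16\epsilon^2},\qquad\omega_c=\exp\Big(-\sum_{k\in\mathcal K_c}s_k\Big),\qquad\omega^{(k)}=\max_{c\ne c(k)}\omega_c.$$

Let $c_1,c_2$ index the two largest $\omega_c$. Each $k$ satisfies $\omega^{(k)}=\omega_{c_i}$ and $k\in\mathcal K_{c_i}$ for some $i\in\{1,2\}$. Since $e^s-1$ is superadditive on $[0,\infty)$,
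$$\sum_k(e^{s_k}-1)\,\omega^{(k)}\le\sum_{i=1}^2\omega_{c_i}(\omega_{c_i}^{-1}-1)\le2.\tag{5}$$

Finally, put $r=4(h+\sqrt C\epsilon)/C$ and $\psi(v)=v/\sqrt{r^2+\|v\|^2}$. Then $\|\psi\|\le1$. The Jacobian $D\psi(v)$ is symmetric, with eigenvalues between $r^2(r^2+\|v\|^2)^{-3/2}$ and $1/r$. We bound
$$\mathcal T=\sum_c\alpha q_c\,\mathbb E\big[\omega_c\operatorname{tr}D\psi(v_c)\big]$$
from both sides.

**Lower bound on $\mathcal T$.** Given $\mu$ and the public randomness, the $\delta_k$ are independent and symmetric. Multiplying them by independent uniform signs $\varepsilon_k$ therefore preserves their joint law.

For fixed vectors $\delta_k$, the variable $\|\sum_k\varepsilon_k\delta_k\|^2$ has mean $\Sigma=\sum_k\|\delta_k\|^2$ and second moment at most $3\Sigma^2$. By the Paley–Zygmund inequality, it exceeds $\Sigma/4$ with probability at least $3/16$ when $\Sigma>0$. Thus
$$\Pr\Big(\sum_ks_k>1\Big)\le\frac{16}3\Pr(\|\bar b-\bar b'\|>2\epsilon)\le\frac{16}3\cdot0.1.$$

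So with probability at least $0.4$, the first run is successful and all $\omega_c\ge1/e$. On this event, (4) shows that at least $3C/4$ classes have $\|v_c\|\le r$. Their weights $q_c$ sum to at least $3C/4-1\ge C/4$. All terms of $\mathcal T$ are nonnegative, so
$$\mathcal T\ge\frac{0.4}e\cdot\frac1{2C}\cdot\frac C4\cdot\frac d{2^{3/2}r}\ge\frac d{160r}.\tag{6}$$

**Integration by parts.** Fix $c$. Condition on the other class means, the public randomness, and the minority samples and private randomness of both runs of the clients in $\mathcal K_c$. This fixes $\omega_c$ and every $b_k$ with $k\in\mathcal K_c$. Hence $v_c$ is affine in $\mu_c$, with derivative $\alpha q_cI_d$. The conditional density of $\mu_c$ is proportional to
$$\lambda(\mu_c)\prod_{k\in\mathcal K_c}\exp\Big(-\frac{\|\bar x_{kc}-\mu_c\|^2+\|\bar x'_{kc}-\mu_c\|^2}{2\nu^2}\Big),$$
which vanishes on the boundary of $[-a,a]^d$. Integrating by parts and summing over $c$ gives
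$$\mathcal T=-\sum_c\mathbb E\big[\omega_c\langle\psi(v_c),\nabla\log\lambda(\mu_c)\rangle\big]-\frac{B+B'}\nu,\tag{7}$$
where
$$B=\sum_c\sum_{k\in\mathcal K_c}\mathbb E[\omega_c\langle\psi(v_c),Z_{kc}\rangle],\qquad B'=\sum_c\sum_{k\in\mathcal K_c}\mathbb E[\omega_c\langle\psi(v_c),Z'_{kc}\rangle].$$
The first term of (7) is at most $\pi Cd/G$.

**Bound on $B'$.** Define $\Psi_k=(e^{s_k}\omega_c\psi(v_c))_{c\ne c(k)}$ and $Z'_k=(Z'_{kc})_{c\ne c(k)}$. The factor $e^{s_k}$ removes client $k$ from $\omega_c$, and $v_c$ uses only $\mu$ and the first run. Hence $\Psi_k$ is bounded and independent of $Z'_k$, so $\mathbb E\langle\Psi_k,Z_k'\rangle=0$. It follows that
$$B'=\sum_k\mathbb E[e^{-s_k}\langle\Psi_k,Z'_k\rangle]=-\sum_k\mathbb E[(1-e^{-s_k})\langle\Psi_k,Z'_k\rangle].$$
By the same independence, $\langle\Psi_k,Z'_k\rangle=\|\Psi_k\|g_k$ with each $g_k$ standard normal. Also $\|\Psi_k\|\le\sqrt Ce^{s_k}\omega^{(k)}$. Now (5) gives
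$$|B'|\le2\sqrt C\,\mathbb E\max_k|g_k|\le2\sqrt{2C\log2K}.\tag{8}$$
The last step does not require the $g_k$ to be independent.

**Bound on $B-B'$.** For $k\in\mathcal K_c$, exchange the two runs of client $k$. This preserves the joint law and $\omega_c$. It replaces $Z'_{kc}$ by $Z_{kc}$ and $v_c$ by $v_c+\delta_{kc}$. Since $\psi$ is $1/r$-Lipschitz,
$$|B-B'|\le\frac1r\sum_c\sum_{k\in\mathcal K_c}\mathbb E\big[\omega_c\|\delta_{kc}\|\|Z_{kc}\|\big]\le\frac{\sqrt{KCd}}r\Big(\mathbb E\sum_k\omega^{(k)}\|\delta_k\|^2\Big)^{1/2}\le\frac{6\epsilon\sqrt{KCd}}r.\tag{9}$$
The second step is Cauchy–Schwarz with $\omega_c^2\le\omega^{(k)}$. The third uses $s_k\le e^{s_k}-1$ and (5).

**Conclusion.** Combining (6)–(9),
$$\frac d{160r}\le\frac{\pi Cd}G+\frac{4\sqrt{2C\log2K}}\nu+\frac{6\epsilon}{\epsilon_{\rm LB}}\cdot\frac dr\le\frac{9Cd}{h_-}+\frac d{320r}.$$
Thus $h+\sqrt C\epsilon=Cr/4\ge h_-/11520$. Since $\sqrt C\epsilon\le c_0h_-$, we obtain $h\ge c_0h_-$. ∎

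### B. Proof of Theorem 1

(a) A client that knows $\mu_{c(k)}$ can simulate its majority samples. Hence Lemma 1 applies to every scheme, with $\alpha=1/C$. For softmax regression, take $b_k=-\nabla_yF_k(0)$ and $\theta=-\nabla_yF^\circ(0)$. Then $\theta_c=\mu_c/C-\sum_j\mu_j/C^2$, so $\alpha=1/C-1/C^2\ge1/(2C)$.

(b) Equivariance gives $z_{kc}=\bar x_{kc}+\xi_{kc}$, where $\xi_{kc}$ depends only on the randomness and on the samples centered at their cell means. By B1, $\xi$ is independent of the cell means, and its law does not depend on $\mu$.

Put $P_{kc}=p_k\pi_k(c)$ and $V=\sigma^2\sum_{k,c}P_{kc}^2/n_{kc}$. Resample the cell means while keeping $\xi$. Then $\bar b-\bar b'$ is a centered Gaussian vector with mean squared norm $2V$. Paley–Zygmund gives $\Pr(\|\bar b-\bar b'\|^2>V/2)\ge3/16$. On the other hand, $\Pr(\|\bar b-\bar b'\|>2\epsilon)\le0.1$. Therefore $V\le8\epsilon^2$, and Cauchy–Schwarz yields
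$$\sum_c\sum_{k\in\mathcal K_c}P_{kc}\le\sqrt8\,\epsilon/\epsilon_{\rm LB}\le1/4.$$

Take $\mu$ with all $\|\mu_c\|=G$, and run the scheme under $\mu$ and $-\mu$ with the same noise and randomness. The two values of $v_c$ differ by $2(q_c/C-\sum_{k\in\mathcal K_c}P_{kc})\mu_c$. The norms of these differences sum to at least $2G(\frac{C-1}C-\frac14)\ge G/2$. With positive probability both runs are successful, so (4) gives $h+\sqrt C\epsilon\ge G/4$. Since $\sqrt C\epsilon\le c_0G$, we get $h\ge G/5$. ∎

### C. Proof of Lemma 2

Assume the common mean is zero, and put $\ell=\sqrt{2\log2K}$. Let $U$ and $I$ be the volumes of the union and the intersection of the balls of radius $R$ around the $X_k$, each divided by the volume of one ball. The earliest Poisson point in the union is uniform there. If it lies in the intersection, all clients select it. Since $U\ge1$, the failure probability is at most $\mathbb E(U-I)$.

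For a unit vector $u$, let $Y(u)=\max_k|\langle u,X_k\rangle|$. Then $\mathbb Ee^{\ell Y(u)/\nu}\le2Ke^{\ell^2/2}=e^{\ell^2}$. Jensen's inequality gives
$$\mathbb EY(u)\le\nu\ell,\qquad\mathbb Ee^{DY(u)/R}\le e^\beta.$$
Each coordinate satisfies $\mathbb Ee^{X_{kj}^2/(4\nu^2)}\le\sqrt2$. The same argument, summed over coordinates, gives $\mathbb E\max_k\|X_k\|^2\le2D\nu^2\ell^2$.

A point $tu$ of the union, with $t\ge0$, has $t\le R+Y(u)$. Polar coordinates, with $u$ uniform on the sphere, give
$$\mathbb EU\le\mathbb E(1+Y(u)/R)^D\le e^\beta.$$

Now let $tu$ be uniform in the ball of radius $R$ around zero. If it lies outside the intersection, then
$$R(R-t)\le R^2-t^2<2RY(u)+\max_k\|X_k\|^2.$$
The radius $t$ is independent of $u$ and the $X_k$, and $\Pr(R-t<z)\le Dz/R$ for $z\ge0$. Hence $1-\mathbb EI\le2\beta+2\beta^2$. The failure probability is at most $e^\beta-1+2\beta+2\beta^2\le4\beta$. ∎

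### D. Proof of Theorem 2

Every augmented cell has size $M$ and mean $z_{kc}$. Thus $p_k=1/K$, $\pi_k(c)=1/C$ and $\mathcal I=J=0$.

Apply Lemma 2 with $\nu=\sigma/\sqrt{dm}$ and $\beta=1/600$. All clients use the same $\hat\mu$, except with probability at most $1/150$. In that case (3) gives
$$\frac1K\sum_kz_{kc}=\sum_k\frac{n_{kc}}{n^{(c)}}\bar x_{kc},$$
which is the pooled mean of class $c$. This proves the claim about $F$.

For $\tilde\mu\in(\mathbb R^d)^C$, define
$$Q(\tilde\mu)^2=\frac1C\sum_{k,c}\frac{n_{kc}}{n^{(c)}}\|\bar x_{kc}-\tilde\mu_c\|^2.$$
Write $\bar x_1=(\bar x_{1c})_c$. Both $Q(\mu)$ and $\|\bar x_1-\mu\|/\sqrt C$ have second moment at most $\sigma^2/m$. By Markov's inequality, except with probability $3/225$, both are at most $15\sigma/\sqrt m$ and the pooled error is at most $15\epsilon_{\rm pool}$. The total failure probability is at most $1/150+3/225=0.02$.

The weights in $Q$ sum to one, so $Q(\hat\mu)\le Q(\mu)+\|\hat\mu-\mu\|/\sqrt C$. If $h_+=G$, then $\hat\mu=0$ and $Q(0)\le16G$. Otherwise $\|\hat\mu-\bar x_1\|\le R$, so
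$$Q(\hat\mu)\le30\sigma/\sqrt m+R/\sqrt C\le879\,h_+.$$
By (3), the triangle inequality and Jensen's inequality,
$$H\le\frac2K\sum_k\|b_k-\hat\mu/C\|\le\frac2C\sum_{k,c}\frac{n_{kc}}{n^{(c)}}\|\bar x_{kc}-\hat\mu_c\|\le2Q(\hat\mu).$$

Since all $\pi_k=\pi$, the smallest $\Gamma$ allowed in [1] is $\frac1K\sum_k\|b_k-\bar b\|^2$. This is at most $\frac1K\sum_k\|b_k-\hat\mu/C\|^2$, which is at most $Q(\hat\mu)^2$ when all $Kn_{kc}/n^{(c)}\le C$. ∎

### E. Proof of Theorem 3

**Upper bounds.** We use the standard descent argument, as in [6]. Suppose $\mathrm{err}\le\epsilon/4$ and $H\le h$. Choose $\eta$ so that $\gamma:=\eta E=\epsilon/(10L(\epsilon+h))$.

Consider a round starting at $w$, with $g=\nabla F^\circ(w)$ and $\|g\|>\epsilon$. By induction, the local iterates of client $k$ stay within $2\gamma\|\nabla F_k(w)\|$ of $w$. The next global model is therefore $w-\gamma(g+\xi)$, where
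$$\|\xi\|\le\epsilon/4+2\gamma L(\|g\|+\epsilon/4+h)\le\|g\|/2.$$
By smoothness, $F^\circ$ decreases by at least $\gamma\|g\|^2(\frac12-\frac9{80})\ge\gamma\epsilon^2/4$. There are at most $40L\Delta(\epsilon+h)/\epsilon^3$ such rounds. Theorem 2 supplies $h=2000h_+\ge\epsilon$.

Without augmentation on globally balanced data, $F$ is already the pooled class-balanced loss. The estimates of Appendix D give $\mathrm{err}\le15\epsilon_{\rm pool}$ and $H\le2\sum_kp_k\|b_k\|\le2Q(0)\le32G$ with probability at least $0.98$. This proves the last claim.

**Lower bounds.** Fix a scheme, $\eta$ and $T$ that meet the guarantee, and fix $\mu$. As in [7]–[9], separate objectives handle small and large steps. We specify $F^\circ$ and set $\phi=F^\circ+\langle\theta,y\rangle$. Then $F_k=F^\circ-\langle e_k,w\rangle$, where $e_k=(0,b_k-\theta)$. By B3, the law of $(e_k)_k$ is the same for every objective.

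*Objective 1.* Let $F^\circ$ depend only on $w_0$. Its derivative is $-2\epsilon$ up to $w_0=\Delta/(4\epsilon)$, then rises with slope $L$ to zero and stays there. The initial gap is $\Delta/2+2\epsilon^2/L\le\Delta$. Until that threshold is passed, each local step increases $w_0$ by $2\epsilon\eta$. Hence
$$T\ge\frac\Delta{8\eta E\epsilon^2}.\tag{10}$$

*Objective 2.* Let $F^\circ=\frac L2\|w-(2\epsilon/L,0)\|^2$. With $\rho_t=(1-\eta L)^{Et}$,
$$\nabla F^\circ(w^{(t)})=\big(-2\epsilon\rho_t,\ (1-\rho_t)(\bar b-\theta)\big).$$
If this has norm at most $\epsilon$, then $|\rho_t|\le1/2$. Thus $\eta<2/L$, and $\mathrm{err}\le2\epsilon$ with probability at least $0.98$.

*Objective 3.* Put $\kappa=L/4$, $v=w-(3\epsilon/\kappa,0)$ and $W(v)=v_0\|v\|$. Differentiation gives $\|\nabla W(v)\|\le2\|v\|$ and $\partial_0W(v)\ge\|v\|$. Away from zero, $\|\nabla^2W\|\le3$. Therefore
$$F^\circ=\kappa\Big(\frac12\|v\|^2+\frac14W(v)\Big)$$
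is $L$-smooth and has initial gap $9\epsilon^2/L$. Also $\|\nabla F^\circ\|\ge\kappa\|v\|/2$, which exceeds $\epsilon$ whenever $v_0\le-3\epsilon/\kappa$.

Let $\tilde\eta=\kappa\eta<1/2$ and $\gamma_i=1-(1-\tilde\eta)^i$. In a round starting at $v$, the local iterates are
$$v^{k,i}=(1-\gamma_i)v+\frac{\gamma_ie_k}\kappa-\frac14\sum_{j<i}\tilde\eta(1-\tilde\eta)^{i-1-j}\nabla W(v^{k,j}).\tag{11}$$
Put $\Lambda_i=\sum_kp_k\|v^{k,i}\|$ and $S_i=\sum_{j<i}\tilde\eta(1-\tilde\eta)^{i-1-j}\Lambda_j$. Subtract the client average from (11), take norms, and average with weights $p_k$. This gives $\gamma_iH/\kappa\le2\Lambda_i+S_i$. Consequently,
$$S_{i+1}=(1-\tilde\eta)S_i+\tilde\eta\Lambda_i\ge(1-2\tilde\eta)S_i+\frac{\tilde\eta\gamma_iH}{2\kappa}.$$
Unroll this recursion and keep the terms with $i\ge\lceil E/2\rceil$. By concavity $\gamma_i\ge i\gamma_E/E$ for $i\le E$, and $\lfloor E/2\rfloor\ge E/3$. Hence
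$$S_E\ge\frac H{4\kappa}\gamma_{\lceil E/2\rceil}\gamma_{\lfloor E/2\rfloor}\ge\frac{H\gamma_E^2}{24\kappa}.$$
Coordinate $0$ of (11) shows that the next global model $v^+$ satisfies
$$v_0^+\le(1-\gamma_E)v_0-\frac{S_E}4\le(1-\gamma_E)v_0-\gamma_E\cdot\frac{\gamma_EH}{96\kappa}.$$
If $\gamma_EH\ge288\epsilon$, the initial inequality $v_0\le-3\epsilon/\kappa$ persists forever. Therefore $H<288\epsilon/\gamma_E$ with probability at least $0.98$.

Objectives 2 and 3 apply to every $\mu$, so the scheme achieves $(2\epsilon,288\epsilon/\gamma_E)$. Theorem 1(a) gives
$$\gamma_E\le\frac{288\epsilon}{c_0h_-}\le\frac12.$$
It follows that $\kappa\eta E\le-\log(1-\gamma_E)\le2\gamma_E$. Substituting into (10),
$$T\ge\frac{c_0}{18432}\cdot\frac{L\Delta h_-}{\epsilon^3}.$$
For an equivariant scheme, Theorem 1(b) replaces $c_0h_-$ by $G/5$. ∎
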